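# A Short Proof of the Continuous Selection Theorems for Locally Lipschitzian Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Arutyunov, Izmailov, and Zhukovskiy proved that a locally Lipschitzian mapping between Euclidean spaces has a continuous and calm local right inverse whenever Clarke's generalized Jacobian at the reference point consists of surjective operators. They also obtained semilocal and global versions, assuming a positive lower bound for the covering constants of these operators on a ball or on the whole space. We derive all three theorems, with the same constants, from one explicit iteration. Its directions form a dense sequence fixed in advance, and its step length is the distance to a closed set, so every iterate is automatically continuous. The proof uses only the basic calculus of generalized Jacobians.

**Keywords** Locally Lipschitzian mapping · Generalized Jacobian · Right inverse · Continuous selection · Calmness

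**Mathematics Subject Classification** 47J07 · 49J52 · 54C65

## 1 Introduction

By Clarke's theorem [1], a locally Lipschitzian mapping of $\mathbb{R}^n$ into itself is locally invertible at any point where its generalized Jacobian contains only nonsingular operators. For mappings into $\mathbb{R}^s$, with surjectivity in place of nonsingularity, Pourciau [2] proved local openness. Whether the solutions of $f(x)=y$ can then be chosen continuously in $y$ remained unknown until the work of Arutyunov, Izmailov, and Zhukovskiy [3]. They constructed a continuous and calm local selection. Under quantitative surjectivity assumptions, they also obtained such a selection on a prescribed ball and on the whole space.

The proofs in [3] apply a Caristi-type variational principle in a space of continuous mappings. This requires a descent direction for the residual $|y-f(x)|$ that depends continuously on the data. In the semilocal case, the direction is obtained by first enclosing the generalized Jacobian in a continuous set-valued mapping, by means of Aseev's approximation theorem. Uniform estimates then supply a step length, and an extension lemma leads to the global result.

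Related later work includes implicit function theorems [4, 5] and selection theorems in Banach spaces [6–8]. In particular, Ekeland and Séré [7] treat Lipschitzian Gâteaux-differentiable mappings. They also use a variational principle in a function space, and produce continuous descent by a partition of unity and a differential equation.

The observation behind this paper is that no descent direction has to be selected. We run through a fixed dense sequence of directions, the same for all $x$ and $y$. In each direction we move by the distance to the closed set where that direction fails a descent test. An unsuitable direction thus produces a zero step, and the step length is continuous however irregular the generalized Jacobian may be. The argument needs no variational principle, function space, approximation or smoothing, partition of unity, differential equation, uniform step estimate, or gluing.

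Several ingredients are borrowed. Inequality (3) below and its summation are those of Caristi's theorem [9], and the same inequality is central in [3]. The separation argument in Lemma 3.1(b) goes back to [1, Lemma 3], and is the pointwise part of the proof of [3, Lemma 3.1]. Dense families of directions are used to reach Clarke stationary points in direct search methods [10], and distance functions are customary cutoffs in deformation arguments. What appears to be new is their combination to obtain continuity in $y$. Our comparison of methods rests on the proofs in [3, 7]; we have not been able to consult the full texts of [4–6, 8].

Section 2 fixes the notation. The main argument consists of one lemma in Section 3 and one proposition in Section 4. The three theorems of [3] are read off in Section 5.

## 2 Formal Problem Setting

All spaces, including products, carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $B^n(x,r)$ for a closed ball and $S^{n-1}$ for the unit sphere in $\mathbb{R}^n$. The symbol $\partial f(x)$ denotes Clarke's generalized Jacobian, or the generalized gradient when $f$ is real-valued.

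The covering constant of a linear operator $A:\mathbb{R}^n\to\mathbb{R}^s$ is

$$
\operatorname{cov}(A):=\max\{\alpha\ge 0:\ B^s(0,\alpha)\subset AB^n(0,1)\}=\min_{v\in S^{s-1}}|A^*v|. \tag{1}
$$

The equality holds because the two compact convex sets in the inclusion have support functions $\alpha|v|$ and $|A^*v|$. Hence $\operatorname{cov}$ is continuous, and is positive exactly at surjective operators. For a nonempty compact set $\mathcal{A}$ of operators, put $\operatorname{cov}(\mathcal{A}):=\min_{A\in\mathcal{A}}\operatorname{cov}(A)$.

Given $f:\mathbb{R}^n\to\mathbb{R}^s$, $\bar x\in\mathbb{R}^n$, and $k>0$, we seek a continuous mapping $g$ such that

$$
f(g(y))=y,\qquad |g(y)-\bar x|\le\frac{|y-f(\bar x)|}{k} \tag{2}
$$

for all $y$ in a ball centered at $f(\bar x)$, or for all $y\in\mathbb{R}^s$.

## 3 Preliminaries

Throughout this section and the next, $f:\mathbb{R}^n\to\mathbb{R}^s$ is locally Lipschitzian and $k>0$ is fixed. We use three standard facts from [11].

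**(F1)** The sets $\partial f(x)$ are nonempty, compact, and convex. The mapping $\partial f$ is locally bounded and has closed graph [11, Proposition 2.6.2].

**(F2)** (Lebourg's mean-value theorem.) If $\varphi:\mathbb{R}^n\to\mathbb{R}$ is locally Lipschitzian and $x\ne x'$, then $\varphi(x')-\varphi(x)=\langle\zeta,x'-x\rangle$ for some $u$ in the open segment between $x$ and $x'$ and some $\zeta\in\partial\varphi(u)$ [11, Theorem 2.3.7].

**(F3)** (Chain rule.) If $\psi:\mathbb{R}^s\to\mathbb{R}$ is continuously differentiable near $f(u)$, then $\partial(\psi\circ f)(u)=\{A^*\nabla\psi(f(u)):\ A\in\partial f(u)\}$ [11, Theorem 2.6.6].

In $\mathbb{R}^n\times\mathbb{R}^s\times\mathbb{R}^n$, consider the set

$$
Z:=\{(x,y,h):\ \langle Ah,\,y-f(x)\rangle\le k|y-f(x)|\ \text{ for some } A\in\partial f(x)\}.
$$

It contains every triple with $f(x)=y$. It is also closed: along a convergent sequence in $Z$, the corresponding operators have, by (F1), an accumulation point in the generalized Jacobian at the limit. Our step length is the continuous function

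$$
\tau(x,y,h):=\operatorname{dist}((x,y,h),\,Z).
$$

**Lemma 3.1** *Let $x\in\mathbb{R}^n$ and $y\in\mathbb{R}^s$.*

*(a) For every $h\in S^{n-1}$, the point $x':=x+\tau(x,y,h)h$ satisfies*

$$
k|x'-x|\le|y-f(x)|-|y-f(x')|. \tag{3}
$$

*(b) If $\operatorname{cov}(\partial f(x))>k$ and $f(x)\ne y$, then $\tau(x,y,h)>0$ for some $h\in S^{n-1}$.*

*Proof* (a) We may assume that $t:=\tau(x,y,h)>0$. Let $u$ and $\zeta$ be given by (F2) for $\varphi:=|y-f(\cdot)|$. Since $|u-x|<t$, the triple $(u,y,h)$ lies outside $Z$. In particular, $w:=y-f(u)\neq0$, so (F3) gives $\zeta=-A^*w/|w|$ for some $A\in\partial f(u)$. Using $(u,y,h)\notin Z$ once more, we get

$$
\varphi(x)-\varphi(x')=t\,\frac{\langle Ah,w\rangle}{|w|}>kt=k|x'-x|.
$$

(b) Put $w:=y-f(x)\neq 0$, and let $p$ be the element of least norm in the compact convex set $C:=\{A^*w:\ A\in\partial f(x)\}$. Then $\langle p,q\rangle\ge|p|^2$ for all $q\in C$, and $|p|>k|w|$ by (1). For $h:=p/|p|$, it follows that

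$$
\langle Ah,w\rangle=\langle h,A^*w\rangle\ge|p|>k|w|\qquad\forall\,A\in\partial f(x).
$$

Thus $(x,y,h)$ lies outside the closed set $Z$. □

## 4 Construction of the Selection

The construction itself requires no surjectivity assumption. That assumption enters only at the limit of the iteration.

**Proposition 4.1** *For every $\bar x\in\mathbb{R}^n$, there is a mapping $g:\mathbb{R}^s\to\mathbb{R}^n$ such that, for each $y\in\mathbb{R}^s$:*

*(i) $|g(y)-\bar x|\le|y-f(\bar x)|/k$;*

*(ii) if $\operatorname{cov}(\partial f(g(y)))>k$, then $f(g(y))=y$ and $g$ is continuous at $y$.*

*Proof* Fix a sequence $h_0,h_1,\ldots$ in $S^{n-1}$ such that every unit vector is the limit of a subsequence. For instance, list a countable dense subset of $S^{n-1}$ so that each element appears infinitely often. Define

$$
x_0(y):=\bar x,\qquad x_{j+1}(y):=x_j(y)+\tau(x_j(y),y,h_j)\,h_j. \tag{4}
$$

The mappings $x_j$ and the residuals $r_j(y):=|y-f(x_j(y))|$ are continuous on $\mathbb{R}^s$. By Lemma 3.1(a),

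$$
k|x_{j+1}(y)-x_j(y)|\le r_j(y)-r_{j+1}(y).
$$

The right-hand sides telescope, and the residuals are nonnegative. Hence $\{x_j(y)\}$ converges to a point $g(y)$, and

$$
|g(y)-x_j(y)|\le\frac{r_j(y)}{k}\qquad\forall\,y\in\mathbb{R}^s,\ \forall\,j. \tag{5}
$$

Taking $j=0$ gives (i).

Now let $\operatorname{cov}(\partial f(g(y)))>k$. The step lengths $\tau(x_j(y),y,h_j)=|x_{j+1}(y)-x_j(y)|$ tend to zero. For any $h\in S^{n-1}$, passing to a subsequence along which $h_j\to h$ yields $\tau(g(y),y,h)=0$. Lemma 3.1(b) therefore forces $f(g(y))=y$, and so $r_j(y)\to0$.

Finally, by (5), for every $j$ and every $z\in\mathbb{R}^s$,

$$
|g(z)-g(y)|\le\frac{r_j(z)}{k}+|x_j(z)-x_j(y)|+\frac{r_j(y)}{k}.
$$

Thus $\limsup_{z\to y}|g(z)-g(y)|\le2r_j(y)/k$ for every $j$. Letting $j\to\infty$ shows that $g$ is continuous at $y$. □

## 5 Local, Semilocal, and Global Inverse Function Theorems

The following are Theorems 4.1, 5.1, and 6.1 of [3], in that order. The last is stated under a slightly weaker hypothesis than the condition $\inf_{x\in\mathbb{R}^n}\operatorname{cov}(\partial f(x))>k$ used there.

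**Theorem 5.1** *Let $f:\mathbb{R}^n\to\mathbb{R}^s$ be Lipschitz-continuous near $\bar x$, let every operator in $\partial f(\bar x)$ be surjective, and let $0<k<\operatorname{cov}(\partial f(\bar x))$. Then, for some $r>0$, there is a continuous mapping $g:B^s(f(\bar x),r)\to\mathbb{R}^n$ satisfying (2) on its domain.*

*Proof* Composing $f$ with the metric projection onto a small closed ball centered at $\bar x$ gives a Lipschitzian mapping on $\mathbb{R}^n$ that agrees with $f$ near $\bar x$. Let $g$ be given by Proposition 4.1 for this mapping.

By (F1) and the continuity of $\operatorname{cov}$, there is $d>0$ such that $\operatorname{cov}(\partial f(x))>k$ on $B^n(\bar x,d)$ and the two mappings agree on a neighborhood of this ball. Put $r:=kd$. If $y\in B^s(f(\bar x),r)$, then $g(y)\in B^n(\bar x,d)$ by (i), so (ii) applies. □

**Theorem 5.2** *Let $f:\mathbb{R}^n\to\mathbb{R}^s$ be locally Lipschitzian, let $\bar x\in\mathbb{R}^n$ and $d,k>0$, and suppose that $\operatorname{cov}(\partial f(x))>k$ for all $x\in B^n(\bar x,d)$. Then there is a continuous mapping $g:B^s(f(\bar x),kd)\to\mathbb{R}^n$ satisfying (2) on its domain.*

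*Proof* Take $g$ from Proposition 4.1. If $y\in B^s(f(\bar x),kd)$, then $g(y)\in B^n(\bar x,d)$ by (i), so (ii) applies. □

**Theorem 5.3** *Let $f:\mathbb{R}^n\to\mathbb{R}^s$ be locally Lipschitzian, let $k>0$, and suppose that $\operatorname{cov}(\partial f(x))>k$ for all $x\in\mathbb{R}^n$. Then, for every $\bar x\in\mathbb{R}^n$, there is a continuous mapping $g:\mathbb{R}^s\to\mathbb{R}^n$ satisfying (2) for all $y\in\mathbb{R}^s$.*

*Proof* Take $g$ from Proposition 4.1. Now (ii) applies at every $y$. □

*Remark 5.1* Neither $\tau$ nor the sequence $\{h_j\}$ depends on $\bar x$, so the iterates (4) and their residuals are continuous in the pair $(\bar x,y)$. The last paragraph of the proof of Proposition 4.1 applies with this pair in place of $y$. Under the hypotheses of Theorem 5.3, the selection is therefore jointly continuous in the right-hand side $y$ and the reference point $\bar x$.

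## 6 Conclusions and Open Questions

The local, semilocal, and global selection theorems of [3] all follow from iteration (4). The descent inequality gives convergence and calmness, and the density of the directions makes the limit a solution. Continuity holds because the residual of a continuous iterate bounds its distance to the limit.

It is asked in [3] whether the selections can be chosen locally Lipschitz-continuous. The present argument does not answer this question. Each iterate in (4) is Lipschitz-continuous, but we have no bound on the Lipschitz constants that is uniform in $j$.

## References

1. Clarke, F.H.: On the inverse function theorem. Pacific J. Math. **64**, 97–102 (1976)
2. Pourciau, B.H.: Analysis and optimization of Lipschitz continuous mappings. J. Optim. Theory Appl. **22**, 311–351 (1977)
3. Arutyunov, A.V., Izmailov, A.F., Zhukovskiy, S.E.: Continuous selections of solutions for locally Lipschitzian equations. J. Optim. Theory Appl. **185**, 679–699 (2020). Statement numbers refer to the manuscript of September 2019
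4. Arutyunov, A.V., Zhukovskiy, S.E.: On implicit function theorem for locally Lipschitz equations. Math. Program. **198**, 1107–1120 (2023)
5. Arutyunov, A.V., Zhukovskiy, S.E.: Smoothing procedure for Lipschitzian equations and continuity of solutions. J. Optim. Theory Appl. (2023). Cited from memory
6. Cibulka, R., Fabian, M.: Continuous selections for inverse mappings in Banach spaces. Cited from memory
7. Ekeland, I., Séré, É.: A local surjection theorem with continuous inverse in Banach spaces. arXiv:2309.16906 (2023)
8. Ivanov, M., Jaramillo, J.A., Lajara, S., Zlateva, N.: Continuous selections and invertibility of nonsmooth maps between Banach spaces. J. Optim. Theory Appl. **206**, 41 (2025)
9. Caristi, J.: Fixed point theorems for mappings satisfying inwardness conditions. Trans. Amer. Math. Soc. **215**, 241–251 (1976)
10. Audet, C., Dennis, J.E., Jr.: Mesh adaptive direct search algorithms for constrained optimization. SIAM J. Optim. **17**, 188–217 (2006)
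11. Clarke, F.H.: Optimization and Nonsmooth Analysis. John Wiley, New York (1983)
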